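# Limits of the low-rank bias of SGD in $L_2$-regularized linear DNNs: One-way jumps that miss the target

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jacot proved that SGD on an $L_2$-regularized linear network of depth $L\ge3$ jumps from high to low rank and never back. They suggested solving matrix completion by waiting until the rank is right. We show that this can fail at every stopping time. For each $K\ge8$ and each small ridge $\lambda$, we construct uniquely completable problems of rank 2 with the following behavior. From a wide random orthogonal initialization, SGD with a small learning rate $\eta$ fits the data at rank $K$ and then descends through every rank to 0. With high probability it never fits the data at a rank below $K$, and its relative error is at least $1-O(1/K)$ forever. We also determine the time of each jump. It is $\exp\big((c_k+o(1))\frac{\log(1/\lambda)}{2(L-2)\eta\lambda}\big)$ with an explicit $c_k$. The dependence on $\eta$ and $\lambda$ in the bound of Wang and Jacot is therefore optimal, including the logarithm.

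## 1 Introduction

Deep Linear Networks (DLNs) are among the simplest models in which training favors low rank. For depth $L\ge3$ and $L_2$-regularization, three facts describe this bias:

1. The regularizer acts on the represented matrix as a Schatten $2/L$ penalty [2].
2. This penalty is not convex, and gradient descent can stop at a local minimum of unnecessarily high rank [1].
3. Stochastic Gradient Descent (SGD) eventually lowers the rank, and cannot raise it again [1].

The third fact is the main theorem of Wang and Jacot. It led them to a recipe for matrix completion: fit the data, let the noise remove one rank after another, and stop at the smallest rank that still fits. Their experiments show the recipe working on a $2\times2$ problem.

Their theorem controls only the rank, and it bounds the waiting time only from above, by $\exp(O(\frac{\log(1/\lambda)}{\eta\lambda}))$. Can it be strengthened to say that SGD passes through a low-rank fit? Can the waiting time be reduced?

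We will see that one example answers both questions negatively.

### 1.1 Contributions

We start from an incoherent rank-2 matrix with entries in $\{0,\pm1\}$ and two equal singular values, and observe about a third of it. The observations are also consistent with a block-diagonal matrix of rank $K$.

We prove that SGD finds the block-diagonal fit, and that each later jump erases one block. With high probability, no iterate of the infinite trajectory combines a small training loss with a rank below $K$. When the rank reaches the correct value 2, the training loss is almost that of the zero matrix.

This holds on a neighborhood of the data which does not shrink with the learning rate. It therefore needs no exact symmetry, and it covers problems whose rank-2 completion is unique and can be found by linear algebra.

We also compute the exponent of every jump time, with matching upper and lower bounds. It is proportional to $1/(L-2)$. Wang and Jacot observed that depth makes jumps more frequent, and noted that their bounds suggest the opposite. In our example the observed effect is a theorem.

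### 1.2 Related Works

The closest work is [1]. Our upper bound on the jump times uses its mechanism, a long run of steps in which some entries are not sampled. Our lower bound shows that no other pattern of samples does better, to leading order.

Yalcin et al. [3] construct easy completion problems on which gradient flow for a two-factor model reaches a spurious minimum. We borrow their idea of perturbing a problem that has several completions. Spurious minima do not suffice for our purpose, since SGD leaves them. We have to follow it through every escape.

Azizian et al. [4] estimate the time SGD needs to reach a global minimum. They assume nondegenerate noise and finite transition costs between critical components, which absorbing sets rule out. Shirokoff and Zaleski [5] give a separable objective for which the limiting law of SGD avoids the global minimum. Ersoy and Wiesner [6] measure Arrhenius scaling of escape times in regularized DLNs numerically. Chen et al. [7] show, in a diffusion approximation, that exactly invariant sets created by symmetries can attract SGD. Our trapping set is only approximately invariant, and we analyze the discrete iteration.

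Several tools are classical: decoupling along singular vectors [8], balancedness [9], the entropy potential of diagonal networks [10], a maximum principle for positive rank-one completion in the spirit of [11], exponential drift bounds [12], and contraction on average [13].

## 2 Setup

A DLN of depth $L\ge3$ represents the $d\times d$ matrix $A_\theta=W_L\cdots W_1$, where $\theta=(W_1,\dots,W_L)$. All hidden layers have width $w\ge2d$. We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values.

### 2.1 Matrix Completion

Given a target $A^*$ and a set $I$ of $N$ observed entries, let
$$C(A)=\frac1{2N}\sum_{e\in I}(A_e-A^*_e)^2,\qquad \mathcal L_\lambda(\theta)=C(A_\theta)+\lambda\|\theta\|^2 .$$
The minimal rank $r^*$ is the least $r$ with $\inf_{\operatorname{Rank}A\le r}C(A)=0$.

### 2.2 Stochastic Gradient Descent

As in [1], the entries $e_t$ are independent and uniform in $I$, and
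$$\theta_{t+1}=\theta_t-\eta\nabla\ell_{e_t}(\theta_t),\qquad \ell_e(\theta)=\tfrac12(A_{\theta,e}-A^*_e)^2+\lambda\|\theta\|^2 .$$

An initialization is *orthogonal* [8] if $W_1$ and $W_L^\top$ have orthonormal columns and the other layers are orthogonal matrices. If the layers are independent and uniformly distributed, then $\mathbb E\|A_{\theta_0}\|_F^2=d^2/w$. Hence $\|A_{\theta_0}\|_F\le\omega$ with probability at least $1-d^2/(w\omega^2)$.

### 2.3 Absorbing Sets

Let $f_\alpha(x)=1-(1-x/\alpha)_+^2$. The set $B_r$ of [1] consists of the parameters whose layers all satisfy
$$\|W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}\|\le\epsilon_1,\qquad \sum_if_\alpha(s_i(W_\ell)^2)\le r+\epsilon_2,\qquad \|W_\ell\|_F^2\le\bar C .$$
We allow any $\epsilon_1>0$, $0<\epsilon_2<1$, $0<\alpha\le\lambda^{2/(L-2)}$ and $\bar C\ge\lambda^{-1/2}$. For our data and small $\lambda$, this includes the choices for which [1] proves that $B_r$ is absorbing. Define
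$$\tau_r=\min\{t:\theta_s\in B_r\text{ for all }s\ge t\}.$$
When $B_r$ is absorbing, this is the first entrance time.

## 3 Main Results

We introduce the example and its local minima, and then describe the whole trajectory of SGD.

### 3.1 A Rank-Two Problem and its Loss Landscape

Fix $K\ge8$. Split the rows and the columns into $K$ blocks of sizes $m_i=6(K+i)$, $i=1,\dots,K$, so that $d=9K^2+3K$. Index them by pairs $(i,p)$ with $p\in\mathbb Z/m_i\mathbb Z$. The term *block-diagonal* always refers to this partition. Let
$$A^\circ_{(i,p),(j,q)}=\frac2{\sqrt3}\cos\frac{\pi(2p-2q-1)}6 .$$
For $p-q\equiv0,\dots,5\pmod 6$ the entries are $1,1,0,-1,-1,0$. The matrix has rank 2, and both nonzero singular values equal $d/\sqrt3$.

We observe $I=I_1\cup\dots\cup I_K\cup Z$, where
$$I_i=\{((i,p),(i,q)):p-q\equiv0\text{ or }1\ (\mathrm{mod}\ m_i)\},$$
$$Z=\{((i,p),(j,q)):i\ne j,\ p-q\equiv2\ (\mathrm{mod}\ 3)\}.$$
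The matrix $A^\circ$ equals 1 on each $I_i$ and 0 on $Z$. So does the rank-$K$ matrix with all-ones diagonal blocks and zeros elsewhere.

**Proposition 3.1.** *Every rank-2 matrix $A^*$ close enough to $A^\circ$ gives a problem with $r^*=2$. Almost every rank-2 matrix $A^*$ is the only matrix of rank at most 2 with its values on $I$.*

The loss also has a minimum for every subset of the blocks.

**Proposition 3.2.** *Let $A^*=A^\circ$ and let $\lambda$ be small. For each $J\subset\{1,\dots,K\}$, the loss $\mathcal L_\lambda$ has a local minimum of rank $|J|$. Its matrix has entries $1-O(\lambda)$ on the diagonal blocks in $J$ and zeros elsewhere.*

### 3.2 One-way Jumps that Miss the Target

Set
$$c_k=-\log\Big(1-\frac{2m_k}N\Big),\qquad \Gamma=\frac{\log(1/\lambda)}{2(L-2)\eta\lambda}.$$

**Theorem 3.3.** *Let $L\ge3$, $K\ge8$ and $\nu>0$. For every small enough $\lambda>0$ there is $\omega>0$ with the following property. For any width $w\ge2d$ and any parameters of the sets $B_r$, there are $\epsilon,c>0$ such that, if*
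$$\|A^*-A^\circ\|_F\le\epsilon,\qquad 0<\eta\le\epsilon,\qquad \theta_0\text{ is orthogonal with }\|A_{\theta_0}\|_F\le\omega,$$
*then with probability at least $1-e^{-c/\eta}$:*

1. *For all $t\ge0$, the matrix $A_{\theta_t}$ is within Frobenius distance $\nu$ of a block-diagonal matrix.*
2. *For $k=1,\dots,K$,*
$$(1-\nu)\,c_k\Gamma\ \le\ \log\tau_{K-k}\ \le\ (1+\nu)\,c_k\Gamma .$$

Since $\omega$ does not depend on $w$, a random orthogonal initialization qualifies with probability tending to one as the width grows.

*Proof (sketch; the full proof is in the Appendix).* Consider networks that use one hidden neuron per block and layer, with nonnegative weights. For the data $A^\circ$, every single-sample gradient flow preserves them. The initial phase of training leads to the rank-$K$ minimum in this set.

(1) A block dies when its weights fall to order $\lambda^{1/(L-2)}$. Weight decay achieves this in about $\Gamma$ steps if none of the block's $2m_k$ entries is sampled. That event has probability about $e^{-c_k\Gamma}$. A supermartingale built from the logarithms of the weights gives the matching lower bound on the waiting time.

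(2) The invariant set attracts nearby trajectories at each of its critical points where at most one block is at the threshold of dying. Because $c_1<\dots<c_K$, the blocks die on separate time scales, so no other critical point is visited.

(3) Perturbing the data pushes SGD a distance $O(\epsilon)$ away from the set. Amplifying this to a fixed distance takes $\exp(\Omega(\log(1/\epsilon)/\eta))$ steps. For small $\epsilon$, all blocks have died before then. ∎

Because the first statement holds at all times, it applies to every stopping rule, even one that knows $A^*$.

**Corollary 3.4.** *Take $\epsilon\le\min(\nu,\lambda)$. On the event of Theorem 3.3, for all $t\ge0$ and $0\le r<K$,*
$$C(A_{\theta_t})\ge\frac{m_1+\dots+m_{K-r}}N\big(1-3\nu-s_{r+1}(A_{\theta_t})\big)_+^2,$$
$$\|A_{\theta_t}-A^*\|_F\ge\sqrt{1-\tfrac4{3K+1}}\;\|A^\circ\|_F-2\nu .$$
*Moreover, there is $\nu_0=\nu_0(K,L)>0$ such that, for $\nu\le\nu_0$ and small $\lambda$, every $A_{\theta_t}$ is at distance at least $\nu_0$ from the matrix of every global minimizer of $\mathcal L_\lambda$.*

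For comparison, the zero matrix has loss $d/N$ on the data $A^\circ$. An iterate of approximate rank $r^*=2$ therefore keeps a fraction $1-O(1/K)-O(\nu)$ of that loss. The smallest rank at which SGD fits the data is $K\approx\sqrt d/3$.

The second statement of the theorem shows that the order $\log(1/\lambda)/(\eta\lambda)$ of the exponent in [1] cannot be lowered. It also quantifies the effect of depth. To leading order in the exponent, going from $L=3$ to $L=4$ takes the square root of each waiting time.

The result has limitations. The observation pattern is designed rather than random, and $\eta$ and $\lambda$ are constant during training. We do not match the dimension dependence of the bound in [1]. The radius $\epsilon$ depends on $\lambda$ and is not explicit. Thus $A^\circ$ is a single counterexample for all small $\lambda$, while its uniquely completable perturbations are chosen after $\lambda$. The first inequality of the corollary does not rely on uniqueness: it excludes every low-rank fit.

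## 4 Conclusion

One-way jumps guarantee that the rank decreases, but they need not produce a low-rank explanation of the data. In our example each jump discards observations, and SGD goes from an overfitted solution to zero without approaching the target. The same example shows that the known waiting time is sharp in $\eta$ and $\lambda$. A recovery theorem based on these jumps will need assumptions beyond incoherence, good conditioning and unique completability. Whether uniformly random observations suffice is not settled here.

---

# Appendix

The proofs are arranged in five sections:

- Section A proves Propositions 3.1 and 3.2 and analyzes gradient flow.
- Section B compares SGD with gradient flow over bounded times.
- Section C determines how long each block survives.
- Section D shows that SGD stays near the invariant set until all blocks have died.
- Section E proves Theorem 3.3 and Corollary 3.4.

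We write $\mathcal L^\circ$ and $\ell^\circ_e$ for the losses with data $A^\circ$. A *rotation* of $\theta$ is a map $W_\ell\mapsto O_\ell W_\ell O_{\ell-1}^\top$ with orthogonal $O_\ell$ and $O_0=O_L=\mathrm{Id}$. Rotations preserve all losses and commute with SGD.

Let $Y_i$ be the $0/1$ matrix of $I_i$. It equals $\mathrm{Id}+P$ for a cyclic shift $P$. Its top singular value 2 is simple and has constant singular vectors. The entries of $I_i$ are the edges of a cycle through the $2m_i$ rows and columns of block $i$.

## A Loss Landscape

### A.1 Proof of Proposition 3.1

Rows $(1,0),(2,2)$ and columns $(1,0),(2,1)$ form a fully observed identity submatrix of $A^\circ$. Hence $r^*=2$ for nearby targets of rank 2.

Now let $A^*=UV^\top$ with generic $U,V\in\mathbb R^{d\times2}$, and let $U'V'^\top$ be a completion of rank at most 2. Let $\mathcal R_s$ and $\mathcal C_s$ be the rows and columns whose second index is $s$ modulo 3.

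The submatrix $\mathcal R_s\times\mathcal C_{s+1}$ is observed outside the diagonal blocks. Given a missing entry in block $i$, add two of its rows from block $j$ and two of its columns from block $k$, with $i,j,k$ distinct. The resulting $3\times3$ minor vanishes. It has one unknown entry, whose cofactor is generically nonzero. So the two completions agree on these three submatrices, each of rank 2.

It follows that $U'=UP_s$ on $\mathcal R_s$ and $V'=VQ_s$ on $\mathcal C_s$, for $2\times2$ matrices $P_s,Q_s$. Each of the six other submatrices $\mathcal R_s\times\mathcal C_{s'}$ contains four entries of $I_1$ in distinct rows and columns. These give four generically independent linear equations for $P_sQ_{s'}^\top$, which must therefore be the identity. ∎

### A.2 An Invariant Set

A *block network* is a sum $\theta=\sum_{i=1}^K\theta^{(i)}$, where $\theta^{(i)}$ has layers
$$W_1=\mathbf e_iv_i^\top,\qquad W_\ell=x_i\mathbf e_i\mathbf e_i^\top\quad(1<\ell<L),\qquad W_L=u_i\mathbf e_i^\top .$$
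Here $u_i,v_i$ are nonnegative vectors supported on block $i$, and $\|u_i\|=\|v_i\|=x_i$. We call $x_i$ the *size* of the block. The output $\sum_ix_i^{L-2}u_iv_i^\top$ is block-diagonal.

Block $i$ has $2m_i+L-2$ scalar weights. Let $F_i$ be the sum over these weights of
$$h(s)=s^2\log s^2-s^2+1\ge0,$$
and let $F_0=2(2m_K+L)\max_{[0,m_K]}h$. Define $\mathcal S$ as the set of all rotations of block networks with $F_i\le F_0$ for every $i$. This set is compact and independent of $\lambda$. The sizes on $\mathcal S$ are bounded by some $\hat x=\hat x(K,L)$.

**Lemma A.1.** *The gradient flow of each $\ell_e^\circ$ maps $\mathcal S$ into itself.*

*Proof.* For $e\in Z$ the residual vanishes, and each weight follows $\dot s=-2\lambda s$. For $e\in I_i$, the prediction $a$ is a product of $L$ weights of block $i$, one per layer. The gradient respects the sparsity pattern, and
$$\dot s=(1-a)\,\partial a/\partial s-2\lambda s .$$
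This is nonnegative when $s=0$ and the other weights are nonnegative. The squared norm of each layer of block $i$ follows the same equation $\dot y=2(1-a)a-4\lambda y$, so these norms remain equal.

Finally, $h'(s)=2s\log s^2$ and $s^2\log s^2\ge h(s)-1$. Therefore
$$\dot F_i\le4(1-a)a\log a-4\lambda\big(F_i-(2m_i+L-2)\big),$$
where the first term is absent if $e\notin I_i$. The first term is never positive, so $\dot F_i<0$ when $F_i=F_0$. ∎

### A.3 Critical Points

For small $\lambda$, the equation
$$x^{L-2}(1-x^L/m_i)=N\lambda\tag{1}$$
has two positive roots, both simple. As $\lambda\to0$ they satisfy $x_i^-\sim(N\lambda)^{1/(L-2)}$ and $x_i^+\to m_i^{1/L}$.

**Lemma A.2.** *A block network is a critical point of $\mathcal L^\circ$ if and only if, for each $i$, the vectors $u_i,v_i$ are constant on block $i$ and $x_i\in\{0,x_i^-,x_i^+\}$.*

*Proof.* Take a block of size $x>0$ at a critical point. Let $z_k$ be the coordinates of $x^{(L-2)/2}u_i$ and $x^{(L-2)/2}v_i$, indexed by the vertices of the cycle. With $b=N\lambda x^{2-L}$, criticality in the outer layers reads
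$$z_k=\frac{\sum_{l\sim k}z_l}{\sum_{l\sim k}(z_l^2+b)} .$$
A zero coordinate would propagate around the cycle, so all $z_k$ are positive. The equation at the largest coordinate then gives $b<1$.

Each $z_k$ lies between the values of $g(z)=z/(z^2+b)$ at its two neighbors. The map $g$ fixes $z_*=\sqrt{1-b}$ and satisfies $|d\log g/d\log z|<1$. At a vertex maximizing $|\log(z_k/z_*)|$, this is possible only if the maximum is zero. So $u_i$ and $v_i$ are constant.

When $u_i,v_i$ are constant, the part of $-\nabla\mathcal L^\circ$ in block $i$ is
$$\tfrac2N\big[x_i^{L-2}(1-x_i^L/m_i)-N\lambda\big]\,\theta^{(i)} .\tag{2}$$
This gives both directions of the claim. ∎

We call these three states *dead*, *at threshold* and *alive*. All these critical points have $F_i\le F_0/2$. A critical point in $\mathcal S$ is *admissible* if at most one block is at threshold. For such a point, let $E$ be the span of the vectors $\theta^{(i)}$ and the tangent directions of the rotations.

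**Lemma A.3.** *For small $\lambda$, the Hessian $H$ of $\mathcal L^\circ$ at an admissible critical point preserves $E^\perp$ and is positive definite on it.*

*Proof.* Rotation directions lie in $\ker H$, and each nonzero $\theta^{(i)}$ is an eigenvector by (2). So $H$ preserves $E^\perp$. Suppose that $\xi=(\xi_1,\dots,\xi_L)\in E^\perp$ is an eigenvector with eigenvalue at most 0.

**Reduction.** The imbalance $\mathcal I_\ell=W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}$ satisfies $d\mathcal I_\ell[\nabla\mathcal L^\circ]=4\lambda\mathcal I_\ell$. Differentiating at a critical point gives $d\mathcal I_\ell[H\xi]=4\lambda\,d\mathcal I_\ell[\xi]$, so $d\mathcal I_\ell[\xi]=0$. This says that $\xi_\ell W_\ell^\top-W_{\ell+1}^\top\xi_{\ell+1}$ is antisymmetric. Orthogonality to rotations says that it is symmetric. Hence
$$\xi_\ell W_\ell^\top=W_{\ell+1}^\top\xi_{\ell+1}.\tag{3}$$

Let $J$ be the set of blocks that are not dead. Put $X=\operatorname{diag}(x_j)_{j\in J}$, $a_i=x_i^L/m_i$ and $\kappa=2N\lambda$. In the input and output spaces, split off the unit constant vectors of the blocks in $J$. In the hidden layers, split off the corresponding neurons. Then $W_\ell=\operatorname{diag}(X,0)$. By (1), the residual matrix $R=\bigoplus_i(1-a_i)Y_i$ takes the form $\operatorname{diag}(\kappa X^{2-L},R_*)$.

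In this splitting, (3) gives
$$\xi_\ell^{21}=0\ \ (\ell<L),\qquad \xi_\ell^{12}=0\ \ (\ell>1),\qquad \xi_\ell^{11}=X^{L-\ell}SX^{\ell-1}$$
for a single matrix $S$. Orthogonality to $\theta^{(j)}$ gives $S_{jj}=0$.

**The quadratic form.** Let $A'$ and $A''$ be the terms of degree one and two in $A_{\theta+\xi}$. Then
$$Q:=\tfrac N2\langle\xi,H\xi\rangle=\tfrac12\sum_{e\in I}(A'_e)^2-\langle R,A''\rangle+\tfrac\kappa2\|\xi\|^2 .$$
We have
$$A'=\begin{pmatrix}(y_{ij})&X^{L-1}\xi_1^{12}\\ \xi_L^{21}X^{L-1}&0\end{pmatrix},\qquad y_{ij}=k_{ij}S_{ij},\qquad k_{ij}=\sum_{\ell=1}^Lx_i^{2(L-\ell)}x_j^{2(\ell-1)} .$$
Since $L\ge3$, the diagonal parts of $A''$ are
$$\sum_{\ell>k}X^{L-\ell}\xi_\ell^{11}X^{\ell-k-1}\xi_k^{11}X^{k-1}\qquad\text{and}\qquad \xi_L^{21}X^{L-2}\xi_1^{12}.$$

For $j\in J$ and any $i$, let $g_{ij}\in\mathbb R^{m_i}$ be the part in block $i$ of column $j$ of $\xi_L^{21}X^{L-1}$. Let $b_{ji}\in\mathbb R^{m_i}$ be the part in block $i$ of row $j$ of $X^{L-1}\xi_1^{12}$. Both have mean zero if $i\in J$. By (1), their contribution to the last two terms of $Q$ is
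$$P_{ij}=\frac{(1-a_j)(\|g_{ij}\|^2+\|b_{ji}\|^2)-(1-a_i)\,g_{ij}^\top Y_ib_{ji}}{m_ja_j}\ \ge\ -\frac{\|g_{ij}\|^2+\|b_{ji}\|^2}{m_j}.\tag{4}$$

We now show that $Q$ is positive on each group of variables. The $\xi_\ell^{22}$ appear only in $\|\xi\|^2$. In the first term of $Q$ we keep only the entries of $Z$.

**Case $i=j\in J$.** The form $P_{jj}$ is positive definite, because $Y_j$ has norm below 2 on vectors of mean zero.

**Case $i\notin J$, $j\in J$.** Each row and column of an off-diagonal block has one third of its entries in $Z$. The blocks $(i,j)$ and $(j,i)$ therefore contribute $\frac16(\|g_{ij}\|^2+\|b_{ji}\|^2)$. This dominates the negative bound in (4), since $m_j>6$.

**Case $i\ne j$, both in $J$.** Block $(i,j)$ of $A'$ has entries
$$\frac{y_{ij}}{\sqrt{m_im_j}}+\frac{g_{ij}(p)}{\sqrt{m_j}}+\frac{b_{ij}(q)}{\sqrt{m_i}} .$$
Write $g=\bar g+\tilde g$, where $\bar g$ is 3-periodic and $\tilde g$ sums to zero on each residue class modulo 3. Split $b$ in the same way. The entries of $Z$ in this block contribute at least
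$$\tfrac16\Big[y_{ij}^2+\|\tilde g_{ij}\|^2+\|\tilde b_{ij}\|^2+(\|\bar g_{ij}\|-\|\bar b_{ij}\|)^2\Big].$$
The matrices $Y_i$ respect this orthogonal splitting. So the parts $\tilde g,\tilde b$ are handled by (4), as in the previous case.

On 3-periodic vectors of mean zero, $Y_i=-P^2$ is an isometry. The total contribution of the periodic parts is therefore at least the sum, over ordered pairs, of
$$\tfrac16(\|\bar g_{ij}\|-\|\bar b_{ij}\|)^2+\varrho_{ij}\|\bar g_{ij}\|^2+\varrho_{ji}\|\bar b_{ij}\|^2,\qquad \varrho_{ij}=\frac{(1-a_j)-\frac12(1-a_i)}{m_ja_j}.$$
If both blocks are alive, then $(1-a_i)/(1-a_j)\to(m_j/m_i)^{1-2/L}\in(\frac12,2)$ as $\lambda\to0$. Both coefficients are then positive. If $i$ is at threshold and $j$ is alive, then $\varrho_{ij}\to-1/(2m_j)>-1/6$ and $\varrho_{ji}\to+\infty$. The opposite case is symmetric. In all cases the expression is positive definite in the two norms for small $\lambda$.

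It remains to treat $y$. Each unordered pair contributes at least
$$\tfrac16(y_{ij}^2+y_{ji}^2)-\frac{\kappa\,n_{ij}}{k_{ij}^2}\,y_{ij}y_{ji},\qquad n_{ij}=\sum_{s=1}^{L-1}(L-s)\big(x_i^{L-2s}x_j^{L-2+2s}+x_j^{L-2s}x_i^{L-2+2s}\big).$$
If both blocks are alive, then $\kappa n_{ij}/k_{ij}^2\to0$. If $i$ is at threshold and $j$ is alive, then $\kappa x_i^{2-L}\to2$. Only the term $x_i^{2-L}x_j^{3L-4}$ survives in the limit, and $\kappa n_{ij}/k_{ij}^2\to2/m_j<1/3$. This form is also positive definite.

Thus $Q>0$, a contradiction. ∎

*Proof of Proposition 3.2.* Take the critical point whose blocks in $J$ are alive and whose other blocks are dead. By (2), the eigenvalue along each $\theta^{(j)}$, $j\in J$, is positive. With Lemma A.3, the Hessian is positive definite on the normal space to the orbit of rotations. So the point is a local minimum, and (1) gives $a_j=1-O(\lambda)$. ∎

Let $\mathcal M$ be the orbit on which all blocks are alive. The same Hessian property shows that $\mathcal M$ has arbitrarily small neighborhoods which gradient flow preserves and attracts uniformly to $\mathcal M$.

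### A.4 Gradient Flow from an Orthogonal Initialization

**Lemma A.4.** *For small $\lambda$ and any $\nu>0$ there is $\omega>0$, independent of $w$, with the following property. The gradient flow of $\mathcal L^\circ$ converges to $\mathcal M$, uniformly over orthogonal initializations with $\|A_{\theta_0}\|_F\le\omega$. Its output always stays within $\nu/2$ of a block-diagonal matrix.*

*Proof.* Write $A_0=A_{\theta_0}$. After a rotation, the middle layers are identities and
$$W_1=(\mathrm{Id},\,0,\,0)^\top,\qquad W_L=\big(A_0,\ (\mathrm{Id}-A_0A_0^\top)^{1/2},\ 0\big).$$
The last $w-2d$ neurons are disconnected from the rest and simply decay. So we may take $w=2d$. By the stability of $\mathcal M$ and continuity in the initial point, it suffices to treat $A_0=0$.

The network is then a direct sum over the blocks. The residuals on $Z$ stay zero, and the blocks evolve independently. Fix one block, drop its index, and write $Y=\sum_k\sigma_k\mathbf p_k\mathbf q_k^\top$ with $2=\sigma_1>\sigma_2\ge\cdots$.

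In these bases, the block starts as a direct sum of $m$ copies of the width-2 network
$$\big((1,0)^\top,\ \mathrm{Id},\ \dots,\ \mathrm{Id},\ (0,1)\big).$$
The scalar output $\pi(\vartheta)$ of a width-2 network is a polynomial with nonnegative coefficients. Let the copies evolve by
$$\dot\vartheta_k=\frac{(1-a)\sigma_k}N\nabla\pi(\vartheta_k)-2\lambda\vartheta_k,\qquad a=\frac1{2m}\sum_k\sigma_k\pi(\vartheta_k).\tag{5}$$

We check that (5) is the gradient flow. The value $\pi(\vartheta_k)$ depends on $k$ only through $\sigma_k$, and vanishes if $\sigma_k=0$. So the output $\sum_k\pi(\vartheta_k)\mathbf p_k\mathbf q_k^\top$ is $Y$ times a polynomial in $Y^\top Y$. That polynomial is a symmetric circulant, so all observed entries of the product are equal, and their common value is $a$. The residual is then $(1-a)Y$, as (5) requires.

We have $a\le1$ at all times, since $\dot a=-2L\lambda$ when $a=1$. The map $\nabla\pi$ is nonnegative and monotone on the nonnegative orthant. By comparison, $0\le\vartheta_k\le\vartheta_1$ entrywise.

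The flow is bounded, and each limit point is critical, hence balanced. At such a point the layers of $\vartheta_k$ have rank at most one and a common norm $y_k\le y_1$, with $\pi(\vartheta_k)=y_k^L$. If $y_k>0$, then
$$(1-a)\sigma_ky_k^{L-2}=2N\lambda .$$
This cannot hold both for $k=1$ and for some $k>1$. Hence $y_k=0$ for $k>1$, and $y_1\in\{0,x^-,x^+\}$.

Finally, $\nabla\pi\ne0$ initially. The flow with $\lambda=0$ therefore lowers the loss of the block strictly below its initial value $m/N$ by time 1. For small $\lambda$, the regularized loss of the block at time 1 is below $m/N$ by a margin independent of $\lambda$. At $y_1=0$ or $y_1=x^-$ it is at least $m/N-o(1)$. So $y_1=x^+$. ∎

## B Preliminaries of Proofs

From now on $\|A^*-A^\circ\|_F\le\epsilon$ and $\eta\le\epsilon$, and $\epsilon$ is always chosen last. The constants in $O(\cdot)$ and the constants $c>0$ may depend on earlier choices, including $\lambda$ and $w$. They do not depend on $\epsilon$, $\eta$ or $A^*$.

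By homogeneity and $|A_e^*|\le2$,
$$-\langle\theta,\nabla\ell_e(\theta)\rangle=L(A_e^*-A_{\theta,e})A_{\theta,e}-2\lambda\|\theta\|^2\le L-2\lambda\|\theta\|^2 .$$
So any fixed large ball is preserved by the gradient flows and, for small $\epsilon$, by every SGD step. We work in such a closed ball, containing the orthogonal initializations and a neighborhood of $\mathcal S$.

Let $\phi_T$ be the gradient flow of $\mathcal L^\circ$. Let $\Phi_t$ be the random map given by $t$ steps of SGD, and let $D(\theta)=\operatorname{dist}(\theta,\mathcal S)$.

One step is $(1+O(\eta))$-Lipschitz. It differs by $O(\eta\epsilon)$ from the time-$\eta$ flow of $\ell_e^\circ$, which preserves $\mathcal S$ by Lemma A.1. Hence for each $T$ there is $\Lambda_T\ge1$ such that, for all sequences of samples,
$$D(\Phi_t\theta)\le\Lambda_T\,(D(\theta)+\epsilon)\qquad\text{for }t\le\lceil T/\eta\rceil.\tag{6}$$

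**Lemma B.1.** *For all $T,\gamma>0$ there is $c>0$ such that the following holds for small $\epsilon$. With probability at least $1-e^{-c/\eta}$, we have $\|\Phi_t-\phi_{\eta t}\|_{C^1}\le\gamma$ for all $t\le\lceil T/\eta\rceil$.*

*Proof.* Let $y_t$ be the pair formed by the iterate and its Jacobian $\mathcal J$. It stays bounded and satisfies
$$y_{t+1}=y_t+\eta G_{e_t}(y_t)+O(\eta\epsilon),\qquad G_e(\theta,\mathcal J)=-(\nabla\ell_e^\circ(\theta),\nabla^2\ell_e^\circ(\theta)\mathcal J).$$
Fix $\gamma'>0$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-c/\eta}$ each entry has been sampled $t/N\pm\gamma'/\eta$ times by each such $t$. On this event, summation by parts gives
$$\eta\sum_{s<t}\Big(G_{e_s}-\tfrac1N\sum_eG_e\Big)(y_s)=O(\gamma')$$
for every starting point. Grönwall's inequality bounds the distance to the flow and its Jacobian by $O(\gamma'+\epsilon)$. Take $\gamma'$ small. ∎

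## C Lifetime of a Block

Decrease $\nu$ if needed so that $(1+\nu)c_j<(1-\nu)c_{j+1}$ for all $j<K$. Put
$$H_j^\pm=\exp\big((1\pm\tfrac\nu2)c_j\Gamma\big),\qquad \underline x=\lambda^{1/(L-2)},\qquad \overline x=(2N\lambda)^{1/(L-2)} .$$
The intervals $[H_j^-,H_j^+]$ are disjoint, and $\underline x<x_j^-<\overline x$ for small $\lambda$.

Let $X_j(\theta)$ be the Frobenius norm of the columns of $W_1$ in block $j$. It equals $x_j$ on $\mathcal S$. Given $\delta>0$, let $\zeta$ be the first time at which $D(\theta_t)>\delta$.

**Proposition C.1.** *Let $\lambda$ be small in terms of $K,L,\nu$, and let $0<x_0<\underline x$. For small $\delta$ and $\epsilon$, SGD started within $\delta$ of $\mathcal M$ satisfies the following with probability at least $1-e^{-c/\eta}$. For all $j$ and all $t<\zeta$,*
$$X_j(\theta_t)\ge\overline x\quad\text{if }t\le H_j^-,\qquad X_j(\theta_t)\le x_0\quad\text{if }t\ge H_j^+ .$$

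### C.1 Upper Bound

On $\mathcal S$, the derivative of $\log X_j$ along $-\nabla\ell_e^\circ$ is $-2\lambda$ if $e\notin I_j$. If $e\in I_j$, it is
$$(1-a)a/x_j^2-2\lambda\le x_j^{L-2}-2\lambda .$$
By uniform continuity, for small $\delta$ and $\epsilon$ the following hold wherever $D\le\delta$ and $X_j\ge x_0/2$:

- A step with $e\notin I_j$ lowers $\log X_j$ by at least $2\eta\lambda/(1+\nu/8)$.
- If $X_j\le\underline x$, every step lowers $\log X_j$ by at least $\eta\lambda/2$.

Steps have length $O(\eta)$. So once $X_j\le\underline x$, it falls below $x_0$ within $O(1/\eta)$ steps and stays there, as long as $t<\zeta$.

Before $\zeta$ we have $X_j\le\hat x+1$, a bound independent of $\lambda$. For small $\lambda$, any run of $n_*=\lceil(1+\nu/4)\Gamma\rceil$ steps that avoids $I_j$ therefore brings $X_j$ below $\underline x$. Disjoint runs avoid $I_j$ independently, each with probability $e^{-c_jn_*}$. The probability that none does so by time $H_j^+/2$ is at most
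$$\exp\Big(-e^{-c_jn_*}\big\lfloor H_j^+/(2n_*)\big\rfloor\Big)\le e^{-c/\eta}.$$

### C.2 Lower Bound

Let $n=2m_j$ and $\beta=(1-\nu/4)c_j/n$. For $K\ge8$,
$$N\ge12K(K-1)(K+1)^2\ge(24K)^2\ge n^2 .$$
The next lemma says that withholding only part of the cycle is no more efficient than withholding all of it.

**Lemma C.2.** *For all large $M$ the following holds. Give the vertices of the cycle $I_j$ values $\chi_k\in[0,1]$, not all zero, and let $\chi_e$ be the larger value on the edge $e$. Then*
$$e^{\beta\sum_k\chi_k}\Big(1-\frac1N\sum_{e\in I_j}\big(1-e^{-M\chi_e}\big)\Big)<1 .$$

*Proof.* Let $s$ be the number of vertices with $\chi_k\ge M^{-1/2}$.

Suppose $s=0$, and let $\chi_*=\max_k\chi_k$. By concavity, $1-e^{-M\chi_*}\ge\chi_*\sqrt M(1-e^{-\sqrt M})$. The logarithm of the expression is at most
$$\chi_*\big(\beta n-\sqrt M(1-e^{-\sqrt M})/N\big),$$
which is negative for large $M$.

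Suppose $s\ge1$. These vertices touch at least $s'=\min(s+1,n)$ edges, so the expression is at most
$$e^{\beta(s+n/\sqrt M)}\big(1-(1-e^{-\sqrt M})s'/N\big).$$
As $M\to\infty$ this tends to $e^{\beta s}(1-s'/N)$. For $s=n$ the limit is below 1 because $\beta n<c_j$. For $s<n$ it is below 1 because
$$\beta s<\frac s{N-n}\le\frac{s+1}N,$$
where we used $c_j\le n/(N-n)$ and $N\ge n^2$. ∎

Fix such an $M$, independent of $\lambda$, with $4M/\beta>2N$. Let $z_0=\hat x^{1-L}/4$. Let $\chi$ be a smooth nonincreasing function equal to 1 on $[0,z_0]$ and to 0 on $[2z_0,\infty)$.

For a vertex $k$ of the cycle, let $z_k(\theta)$ be the norm of the corresponding row of $W_L$ or column of $W_1$. Define
$$V(\theta)=\sum_k\int_{z_k(\theta)}^\infty\chi(s)\frac{ds}s,\qquad x^\dagger=\Big(\frac{4M\lambda}\beta\Big)^{\frac1{L-2}},\qquad V^\dagger=n\log\frac{z_0}{x^\dagger}.$$
The function $V$ is continuous with values in $[0,\infty]$, and smooth where it is finite.

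On $\mathcal S$ we have $z_k\le x_j$, and hence $V\ge n\log(z_0/x_j)$. So $V\le V^\dagger$ implies $x_j\ge x^\dagger>\overline x$. By compactness, for small $\delta$,
$$D\le\delta\ \text{ and }\ V\le V^\dagger\quad\Longrightarrow\quad X_j\ge\overline x .\tag{7}$$

Take a point of $\mathcal S$ with $1\le V\le V^\dagger$, and put $\chi_k=\chi(z_k)$. These values are not all zero. Let $\dot V_e$ be the derivative of $V$ along $-\nabla\ell_e^\circ$. For $e\notin I_j$, it equals $2\lambda\sum_k\chi_k$. For an edge $e=\{k,l\}$ of $I_j$ with prediction $a$,
$$\dot V_e=2\lambda\sum_{k'}\chi_{k'}-x_j^{L-2}(1-a)\Big(\chi_k\frac{z_l}{z_k}+\chi_l\frac{z_k}{z_l}\Big).$$
If $\chi_e>0$, then $a\le2z_0\hat x^{L-1}=\frac12$. The last bracket is at least $\chi_e$, because the endpoint with the smaller $z$ has the larger $\chi$. Since $x_j\ge x^\dagger$,
$$\frac\beta{2\lambda}\dot V_e\le\beta\sum_k\chi_k-M\chi_e .$$
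Lemma C.2 now gives
$$\frac1N\sum_{e\in I}\exp\Big(\frac\beta{2\lambda}\dot V_e\Big)<1 .$$
By compactness, this holds with a uniform margin on $\{D\le\delta,\ 1\le V\le V^\dagger\}$ for small $\delta$.

On that set, an SGD step changes $V$ by $\eta\dot V_e+O(\eta\epsilon)$. For small $\epsilon$, the process
$$U_t=\exp\Big(\frac{\beta V(\theta_t)}{2\eta\lambda}\Big)$$
therefore has nonpositive conditional drift there. From a point with $V<1$, one step leads to $V\le2$. Also $V(\theta_0)=0$, since on $\mathcal M$ every prediction on $I_j$ exceeds $\frac12$, which forces every $z_k>2z_0$.

Stop the process at $\zeta$ or when $V>V^\dagger$. Its expectation at time $t$ is at most $(t+1)e^{\beta/(\eta\lambda)}$. By Markov's inequality, the probability that $V$ exceeds $V^\dagger$ at some time $t\le H_j^-$ before $\zeta$ is at most
$$(H_j^-+1)\exp\Big(-\frac{\beta(V^\dagger-2)}{2\eta\lambda}\Big).$$
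The difference $V^\dagger-\frac n{L-2}\log\frac1\lambda$ is independent of $\lambda$. For small $\lambda$, the exponential factor is thus at most $e^{-(1-\nu/3)c_j\Gamma}$, and the probability is at most $e^{-c/\eta}$. Together with (7) and Section C.1, this proves Proposition C.1. ∎

## D Confinement

Let $\mathcal G$ be the closed set of parameters for which at most one $X_j$ lies in $(\underline x,\overline x)$. Every critical point in $\mathcal S\cap\mathcal G$ is admissible. On the event of Proposition C.1, we have $\theta_t\in\mathcal G$ for all $t<\zeta$, because the intervals $[H_j^-,H_j^+]$ are disjoint.

The distance $D$ can grow away from critical points, but the loss decreases there. We combine the two in one function.

**Lemma D.1.** *There are $T,B,\delta_0,c_0>0$ and $\Lambda\ge\Lambda_T$ such that the following holds for small $\epsilon$. Let $\Phi=\Phi_{\lceil T/\eta\rceil}$ and $\tilde D=De^{B\mathcal L^\circ}$. There is a function $\mu\in\{\frac12,\Lambda\}$ of the samples alone, with $\mathbb P(\mu=\Lambda)\le e^{-c_0/\eta}$, such that*
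$$\tilde D(\Phi\theta)\le\mu\,\tilde D(\theta)+\Lambda\epsilon\qquad\text{for all }\theta\in\mathcal G\text{ with }D(\theta)\le\delta_0 .$$

*Proof.* There are finitely many orbits of admissible critical points. By Lemma A.3, we can choose $T$ so that $e^{-TH}$ has norm at most $\frac18$ on $E^\perp$ at all of them.

We claim that these points have an open neighborhood $\mathcal U$ on which
$$\|\phi_T\theta-\phi_T\bar\theta\|\le\tfrac3{16}\|\theta-\bar\theta\|\tag{8}$$
whenever $\bar\theta$ is a point of $\mathcal S$ nearest to $\theta$.

Otherwise, take violations $\theta_n$ converging to an admissible critical point. Then $\bar\theta_n$ has the same limit. Pass to a subsequence along which the rotations and block networks representing $\bar\theta_n$ converge, and $(\theta_n-\bar\theta_n)/\|\theta_n-\bar\theta_n\|\to\xi$.

For large $n$, the constraints $F_i\le F_0$ are strict at $\bar\theta_n$. Rotating $\bar\theta_n$, or slightly rescaling one of its blocks in either direction, then keeps it in $\mathcal S$. So $\theta_n-\bar\theta_n$ is orthogonal to these directions, and $\xi\in E^\perp$. The ratio of the two norms in (8) tends to $\|e^{-TH}\xi\|\le\frac18$. This contradiction proves the claim.

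The compact set $(\mathcal S\cap\mathcal G)\setminus\mathcal U$ contains no critical point. Hence there are $\gamma,\delta_0>0$ such that
$$\mathcal L^\circ(\phi_T\theta)\le\mathcal L^\circ(\theta)-2\gamma\qquad\text{for }\theta\in\mathcal G\setminus\mathcal U\text{ with }D(\theta)\le\delta_0 .$$
Choose $B$ with $\Lambda_Te^{-B\gamma}\le\frac12$. By Lemma B.1, with probability at least $1-e^{-c_0/\eta}$ the map $\Phi-\phi_T$ is $\frac1{16}$-Lipschitz and
$$|\mathcal L^\circ\circ\Phi-\mathcal L^\circ\circ\phi_T|\le\min\big(\gamma,\tfrac{\log2}B\big).$$
Set $\mu=\frac12$ on this event. There are two cases.

- If $\theta\in\mathcal U$, apply (8), and apply (6) to $\bar\theta$. This gives $D(\Phi\theta)\le\frac14D(\theta)+\Lambda_T\epsilon$. The factor $e^{B\mathcal L^\circ}$ at most doubles.
- If $\theta\notin\mathcal U$, use (6). The factor $e^{B\mathcal L^\circ}$ is multiplied by at most $e^{-B\gamma}$.

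In both cases $\tilde D(\Phi\theta)\le\frac12\tilde D(\theta)+O(\epsilon)$. Off the event, (6) and the boundedness of $\mathcal L^\circ$ give the inequality with a large $\Lambda$. ∎

**Proposition D.2.** *For every small $\delta$ there is $\delta'\in(0,\delta)$ such that the following holds for small $\epsilon$. SGD started within $\delta'$ of $\mathcal M$ has $\zeta>\lceil H_K^+\rceil$ with probability at least $1-e^{-c/\eta}$.*

*Proof.* Take $\delta\le\delta_0$ small enough for Proposition C.1. Divide time into windows of $\lceil T/\eta\rceil$ steps, with independent multipliers $\mu_1,\mu_2,\dots$ from Lemma D.1. Define
$$\Pi_n=\tilde D(\theta_0)\prod_{k\le n}\mu_k,\qquad \Sigma_n=\Lambda\epsilon\sum_{s=1}^n\ \prod_{s<k\le n}\mu_k .$$
Let $q=c_0/(\eta\log(2\Lambda))$, which is at least 2 for small $\epsilon$. Then
$$\mathbb E\mu^q\le2^{-q}+e^{-c_0/\eta}\Lambda^q=2^{1-q}\le(3/4)^q .$$
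Minkowski's inequality gives $\|\Sigma_n\|_{L^q}\le4\Lambda\epsilon$. With $\delta_1=\delta/(4\Lambda)$, Markov's inequality yields
$$\mathbb P(\exists n:\Pi_n>\delta_1)\le4\Big(\frac{\tilde D(\theta_0)}{\delta_1}\Big)^q,$$
$$\mathbb P\big(\exists n\le\lceil H_K^+\rceil:\Sigma_n>\delta_1\big)\le\lceil H_K^+\rceil\Big(\frac{4\Lambda\epsilon}{\delta_1}\Big)^q .$$
The quantities $\eta q$ and $\eta\log H_K^+$ depend on neither $\eta$ nor $\epsilon$. So both probabilities are at most $e^{-c/\eta}$ once $\delta'$ and $\epsilon$ are small.

Exclude these two events, and work on the event of Proposition C.1. Suppose that $n\le\lceil H_K^+\rceil$ windows have been completed before time $\zeta$. Each began in $\mathcal G$ with $D\le\delta_0$. Iterating Lemma D.1, at the end of the last one we have
$$D\le\tilde D\le\Pi_n+\Sigma_n\le\frac\delta{2\Lambda}.$$
By (6), $D\le\delta/2+\Lambda\epsilon\le\delta$ throughout the next window. Induction on $n$ finishes the proof. ∎

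## E Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Take $\lambda$ small enough for Sections A and C, with $\lambda^{-1/2}>K\hat x^2$. Take $\omega$ from Lemma A.4.

Let $\mathcal S_r\subset\mathcal S$ be the compact set of points with at most $r$ nonzero blocks. It lies in the interior of $B_r$. Choose $\rho>0$ with three properties:

- The closed $\rho$-neighborhood of $\mathcal S_r$ lies in $B_r$, for each $r$.
- On the closed $\rho$-neighborhood of $\mathcal S$, the output is within $\nu$ of a block-diagonal matrix.
- Every SGD step preserves the ball $\|\theta\|\le\rho$.

The last property holds for small $\rho$ because $\nabla\ell_e(\theta)=2\lambda\theta+O(\|\theta\|^{L-1})$ and $L\ge3$.

Next choose $x_0$, and then $\delta$ small enough for Propositions C.1 and D.2, so that
$$\delta+\sqrt{KL}\,(x_0+\delta)\le\rho,\qquad \overline x-2\delta>\underline x .$$
Take $\delta'$ from Proposition D.2, and finally take $\epsilon$ small.

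By Lemmas A.4 and B.1, there is a deterministic $t_0=O(1/\eta)$ with the following property. With probability at least $1-e^{-c/\eta}$, statement 1 holds up to time $t_0$, and $\theta_{t_0}$ is within $\delta'$ of $\mathcal M$. Restart the clock at $t_0$, and work on the events of Propositions C.1 and D.2.

Until time $\lceil H_K^+\rceil$ we have $D\le\delta$. For $H_k^+\le t\le\lceil H_K^+\rceil$, the blocks $1,\dots,k$ of a nearest point of $\mathcal S$ have size at most $x_0+\delta$. So $\theta_t$ is within $\rho$ of $\mathcal S_{K-k}$. In particular $\|\theta_t\|\le\rho$ at time $\lceil H_K^+\rceil$, and therefore at all later times. This proves statement 1. It also shows that $\theta_t\in B_{K-k}$ for all $t\ge H_k^+$.

For $t\le H_k^-$, the blocks $k,\dots,K$ of a nearest point have size at least $\overline x-\delta$. These sizes are singular values of its first layer. Hence
$$s_{K-k+1}(W_1)\ge\overline x-2\delta>\underline x\ge\sqrt\alpha .$$
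Since $\epsilon_2<1$, we get $\theta_t\notin B_{K-k}$.

In the original clock, $H_k^-\le\tau_{K-k}\le t_0+\lceil H_k^+\rceil$. This gives statement 2 for small $\epsilon$. ∎

*Proof of Corollary 3.4.* Let $A=A_{\theta_t}$ and $s=s_{r+1}(A)$. Let $\bar A$ be block-diagonal with $\|A-\bar A\|_F\le\nu$.

Since $s_{r+1}(\bar A)\le s+\nu$, at least $K-r$ blocks of $\bar A$ have operator norm at most $s+\nu$. In such a block $i$, the $2m_i$ observed entries of $A$ are at most $s+2\nu$, while those of $A^*$ are at least $1-\nu$. This gives the first inequality.

The diagonal blocks carry a fraction $\sum_im_i^2/d^2\le m_K/d=4/(3K+1)$ of $\|A^\circ\|_F^2$. This gives the second inequality.

For the last claim, let $\mathcal R(A)=\sum_is_i(A)^{2/L}$. We use the identity $\min\{\|\theta\|^2:A_\theta=A\}=L\,\mathcal R(A)$ from [2]. Let $\mathcal F$ be the compact set of matrices that agree with $A^\circ$ on $I$ and satisfy $\mathcal R\le\mathcal R(A^\circ)$. Comparison with $A^\circ$ shows that the matrices of global minimizers approach $\mathcal F$ as $\lambda\to0$ with $\epsilon\le\lambda$.

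Suppose a block-diagonal matrix $A$ agrees with $A^\circ$ on $I$. Its block $A_i$ has nuclear norm at least $\langle A_i,Y_i\rangle/2=m_i$. Therefore, for $K\ge8$ and $L\ge3$,
$$\mathcal R(A)\ge\sum_im_i^{2/L}>K(6K)^{2/L}\ge2(6K^2)^{2/L}\ge2(d/\sqrt3)^{2/L}=\mathcal R(A^\circ).$$
So $\mathcal F$ is at a positive distance from the block-diagonal matrices. Take $\nu_0$ to be one third of this distance. ∎
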